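# Optimal Time–Data Tradeoffs by Polynomial Smoothing

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper identifies a single smoothing procedure that attains, for every distribution of signals, essentially the best time–data tradeoff available to any semidefinite-representable regularizer in a Gaussian linear inverse problem. The procedure majorizes the nonsmooth term of the dual problem by a polynomial, and one semidefinite program computes that polynomial from example signals. The proof rests on a geometric theorem. Every compact convex set with a semidefinite lift of size $N$ lies inside a polynomially smoothed set of degree $\mathrm{polylog}(N)$ with almost the same Gaussian width.

## 1 Introduction

Surplus data can pay for a cheaper estimator. Chandrasekaran and Jordan [2] demonstrated this by passing to weaker members of a hierarchy of convex relaxations. Bruer, Tropp, Cevher, and Becker [1] did so by smoothing a dual problem. Each work selects a family of relaxations and calculates what that family achieves. Two questions remain. Could a different family do much better? And how should we find a good family for a new kind of signal?

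We answer both questions, with computation measured by the size of a semidefinite program:

> *Whatever tradeoff between size and sample complexity is achievable for a signal distribution, polynomial smoothing achieves it too, up to the overheads listed below. The smoothing can be computed from examples, with no knowledge of the structure of the signals.*

### 1.1 The regularized linear inverse problem

Let $x^\natural$ be drawn from an arbitrary distribution $\pi$ on the unit ball of $\mathbb R^d$, where $d\ge2$. We observe $b=Ax^\natural$, where $A\in\mathbb R^{m\times d}$ is an independent standard Gaussian matrix. A *regularizer* is a proper closed convex function $f$. It defines the estimator
$$\widehat x:=\arg\min_x f(x)\quad\text{subject to}\quad Ax=b. \tag{1}$$
Ties go to the minimizer of least norm. The *risk* is
$$R(f,m):=\mathbb E\min\{1,\|\widehat x-x^\natural\|\},$$
and the loss is $1$ when (1) has no minimizer of finite value.

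A convex set has *size* $N$ if it equals $\{x: L(x,u)\succeq0\text{ for some }u\}$ for an affine map $L$ into the symmetric $N\times N$ matrices. The size of a regularizer is the size of its epigraph. This model includes the $\ell_1$ and Schatten 1-norms, total variation, the elastic net, input-convex ReLU networks, and every level of the sum-of-squares hierarchy. We place no bound on the coefficients of $L$.

Suppose that some regularizer of size $N\ge d$ achieves a certain risk from $m$ measurements. Theorem 3.5 matches that risk to within any fixed $\varepsilon>0$ at each of the following costs.

| Size and training time | Measurements |
|---|---|
| $N^{O(1/\gamma)}$, for fixed $0<\gamma\le1$ | $O(m\,d^{\gamma}\log^2d)$ |
| $N^{O(\log d)}$ | $O(m\log^2 d)$ |
| $d^{O(\log^3N)}$ | $O(m)$ |

By the first row, polynomial time suffices to approach the best sample exponent of polynomial-size regularizers. By the second, the entire curve of $m$ against $\log N$ is matched up to powers of $\log d$.

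Earlier analyses of time–data tradeoffs [1, 2, 3] concern a given regularizer or hierarchy. The closest optimality theorem is due to Lee, Raghavendra, and Steurer [4]. They showed that sums of squares are optimal among polynomial-size semidefinite relaxations of worst-case constraint satisfaction problems. Exponential lower bounds for such problems, and for matching, appeared recently [5, 6, 7]. Fawzi [8] used hypercontractivity to bound the Gaussian width of polyhedral relaxations. These works concern specific problems or classes of problems. Our theorem applies to an arbitrary set, and it constructs a matching relaxation.

We borrow from this literature the strategy of simplifying a semidefinite factorization by low-degree approximation [4] or by noise [5]. We make no priority claim for our lemmas of this type taken alone. Worst-case approximation of a norm by a polynomial goes back to Barvinok [9].

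On the algorithmic side, Hazan and Ma [10] used sums of squares to compress dictionary models without finding the dictionary. Soh and Chandrasekaran [11] learn linear images of the Schatten 1-norm ball by an alternating method with a local guarantee. Our guarantee is global, holds for every distribution, and competes with all regularizers of a given size.

The result has two limits. It concerns recovery up to an additive error $\varepsilon$, at a cost of $\varepsilon^{-2}$ in measurements, so it does not reproduce thresholds for exact recovery. It also makes no comparison with estimators that lack a small semidefinite description.

Throughout, $C$ denotes a sufficiently large absolute constant whose value may change.

## 2 The geometry of the tradeoff

This section reduces the choice of a regularizer to the choice of a convex set.

### 2.1 Gaussian width

A compact set $K\subset\mathbb R^d$ has support function $h_K(y):=\max_{x\in K}\langle x,y\rangle$. Its *Gaussian width* is $w(K):=\mathbb E\,h_K(g)$, where $g$ is standard Gaussian. We need two known estimates.

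**Fact 2.1** (Gordon's inequality [12], with Gaussian concentration). *Let $V$ be a compact subset of the centered ball of radius $r$. With probability at least $1-e^{-t^2/2}$,*
$$\min_{\|u\|=1}\max_{v\in V}\langle u,Av\rangle\ge w(V)-r(\sqrt m+t).$$

**Fact 2.2** (Matrix deviation [13], [14, Thm. 11.1.5]). *For every compact set $V$,*
$$\mathbb E\sup_{v\in V}\big|\|Av\|-\mathbb E\|Av\|\big|\le C\,\mathbb E\sup_{v\in V}|\langle g,v\rangle|.$$

### 2.2 From regularizers to sets and back

A successful regularizer yields a narrow set that lies close to the signals. It need not be a norm, and it need not be constant on the signals.

**Proposition 2.3** (A regularizer yields a narrow set). *Let $f$ have size $N$, and let $0<\varepsilon<1/2$. There is a compact convex set $K\ni0$ of size $N+2d+4$ with*
$$w(K)\le C\sqrt{m+\log(1/\varepsilon)}\qquad\text{and}\qquad\mathbb E\operatorname{dist}(x^\natural,K)\le R(f,m)+2\varepsilon .$$

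**Proposition 2.4** (A narrow set yields a regularizer). *Let $K\ni 0$ be compact and convex, and put $f=\operatorname{dist}(\cdot,K)$. Under any rule for breaking ties in* (1),
$$R(f,m)\le\mathbb E\operatorname{dist}(x^\natural,K)+\frac{C\,(w(K)+1)}{\sqrt m}.$$

The proofs appear in Appendix A. Our task is now to find the narrowest set of a given size that lies near the signals. A direct search over the maps $L$ is not a convex problem. The next section replaces it with one that is.

## 3 An optimal tradeoff via polynomial smoothing

### 3.1 The smoothing procedure

For $f=\operatorname{dist}(\cdot,K)$, the dual of (1) maximizes $\langle z,b\rangle-h_K(A^Tz)$ subject to $\|A^Tz\|\le1$. The difficulty lies in the nonsmooth function $h_K$. We majorize it by a polynomial $p$. Then we admit every point $x$ for which the inequality $\langle x,y\rangle\le p(y)$ has a sum-of-squares proof in the *dual* variable $y$.

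Let the *reference vector* $y$ be either uniform on $\{\pm1\}^d$ (the Boolean case) or standard Gaussian. Polynomials are regarded as functions on the support of $y$. Fix an *order* $D\ge1$. Let $\phi(y)\in\mathbb R^P$ list an orthonormal basis for the polynomials of degree at most $D$, so that $P\le(d+1)^D$. For a $P\times P$ matrix $G\succeq0$, define
$$K(G):=\big\{x:\ \langle x,\cdot\rangle=\phi^TX\phi\ \text{ for some symmetric }X\preceq G\big\},\qquad f_G:=\operatorname{dist}(\cdot,K(G)). \tag{2}$$
Write $p_G:=\phi^TG\phi$, and note that $\mathbb E\,p_G=\operatorname{tr}G$. A point $x$ belongs to $K(G)$ exactly when $p_G-\langle x,\cdot\rangle$ is a sum of squares of polynomials of degree at most $D$.

A lower order means heavier smoothing and a smaller program. Unlike the usual sum-of-squares hierarchy, this construction needs no equations that describe the signals.

**Proposition 3.1** (Basic properties). *The set $K(G)$ is compact and convex, contains the origin, and grows with $G$ in the semidefinite order. The regularizer $f_G$ has size $P+d+1$. In the Gaussian case, $w(K(G))\le\operatorname{tr}G$. In the Boolean case, $w(K(G))\le\sqrt{2\log 2d}\,\operatorname{tr}G$.*

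Our central result says that these sets can stand in for all semidefinite relaxations.

**Theorem 3.2** (Polynomial smoothing is universal). *Let $K\subset\mathbb R^d$ be a compact convex set of size $N\ge d$ that contains the origin.*

*(a) In the Boolean case, let $2\le\theta\le d$ and $D\ge C\log N/\log\theta$. Some $G\succeq0$ satisfies*
$$K\subset K(G)\qquad\text{and}\qquad \operatorname{tr}G\le C\sqrt{\theta\log d}\;w(K).$$

*(b) In the Gaussian case, let $0<\varepsilon\le1$ and $D\ge C\varepsilon^{-2}\log^3(N/\varepsilon)$. Some $G\succeq0$ satisfies*
$$K\subset K(G)\qquad\text{and}\qquad w(K(G))\le\operatorname{tr}G\le(1+\varepsilon)\,w(K).$$

The proof occupies Appendix B. One consequence is that symmetry costs almost nothing in width once quasi-polynomial size is allowed.

**Corollary 3.3** (Symmetric relaxations suffice). *In Theorem 3.2(b), suppose that $T\subset K$ is invariant under a compact group $\Gamma$ of orthogonal matrices. Then $T$ lies in a $\Gamma$-invariant set $K(G)$ of the same order, with $\operatorname{tr}G\le(1+\varepsilon)w(K)$. The group acts on the lift* (2) *by orthogonal conjugation.*

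### 3.2 Computing the smoothing

The condition $x\in K(G)$ is jointly convex in $(x,G)$. We can therefore fit $G$ to data by semidefinite programming.

---

**Algorithm 3.1** Learning a smoothed regularizer

**Input:** independent examples $x_1,\dots,x_n\sim\pi$, order $D$, budget $W\ge1$, accuracy $\varepsilon$

1. Find a feasible point with value within $\varepsilon$ of the optimum of
$$\min_{G,\,X_i,\,v_i}\ \frac1n\sum_{i=1}^n\|x_i-v_i\|\quad\text{s.t.}\quad\langle v_i,\cdot\rangle=\phi^TX_i\phi,\quad X_i\preceq G,\quad G\succeq0,\quad\operatorname{tr}G\le W.$$
2. Round each entry of $G$ toward zero to a multiple of $P^{-2}$, and add $I/P$. Call the result $\widehat G$.
3. Return $f_{\widehat G}$.

---

The variables in line 1 are bounded, and $G=WI/(2P)$, $X_i=0$, $v_i=0$ is strictly feasible. Standard methods therefore run in time polynomial in $n$, $P$, and $\log(W/\varepsilon)$.

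**Proposition 3.4** (Generalization). *Let $0<\varepsilon<1/2$, and fix $G_\star\succeq0$ with $\operatorname{tr}G_\star\le W$. The output satisfies $\widehat G\succeq0$ and $\operatorname{tr}\widehat G\le W+1$. If $n\ge C\varepsilon^{-2}P^2\log(WP/\varepsilon)$, then with probability at least $1-\varepsilon$,*
$$\mathbb E_{x^\natural}\operatorname{dist}(x^\natural,K(\widehat G))\le\mathbb E_{x^\natural}\operatorname{dist}(x^\natural,K(G_\star))+3\varepsilon .$$

### 3.3 The time–data tradeoff

Combining these results gives the main theorem. The details are in Appendix C.

**Theorem 3.5** (One procedure competes with every regularizer). *Fix $N\ge d$, $1\le m\le d$, and $0<\varepsilon<1/2$. Put $\bar m:=m+\log(1/\varepsilon)$. Use either of the following settings.*

*(a) Boolean case, with $2\le\theta\le d$:*
$$D=\lceil C\log N/\log\theta\rceil,\qquad W=C\sqrt{\theta\bar m\log d},\qquad m'\ge C\varepsilon^{-2}\theta\,\bar m\log^2d.$$

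*(b) Gaussian case:*
$$D=\lceil C\log^3N\rceil,\qquad W=C\sqrt{\bar m},\qquad m'\ge C\varepsilon^{-2}\bar m.$$

*For every distribution $\pi$, Algorithm 3.1 with accuracy $\varepsilon/7$ uses $\mathrm{poly}(d^D,1/\varepsilon)$ examples and time. It returns a regularizer $\widehat f$ of size $2(d+1)^D$. With probability at least $1-\varepsilon$ over the examples,*
$$R(\widehat f,m')\ \le\ \inf_{f\text{ of size }N}R(f,m)+\varepsilon .$$

The argument also describes the optimal tradeoff itself. Let $m_N(\alpha)$ be the fewest measurements with which a regularizer of size $N$ achieves risk at most $\alpha$. In the Boolean case, define the *smoothed width* of $\pi$ by the convex program
$$\omega_D(\alpha):=\inf\{\operatorname{tr}G:\ G\succeq0,\ \mathbb E\operatorname{dist}(x^\natural,K(G))\le\alpha\}.$$

**Corollary 3.6** (A formula for the tradeoff). *For $N\ge d$, $D=\lceil C\log N\rceil$, and $0<\varepsilon<1/2$,*
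$$m_N(\alpha)\ge\frac{\omega_D(\alpha+\varepsilon)^2}{C\log d}-\log\frac1\varepsilon,\qquad m_{2(d+1)^D}(\alpha+\varepsilon)\le\frac{C\log d}{\varepsilon^2}\big(1+\omega_D(\alpha)^2\big).$$

Thus the single curve $D\mapsto\omega_D^2$ governs both the lower and the upper bounds, with $D$ in the role of the logarithm of computation time.

## 4 Example: Sparse vectors in an unknown dictionary

### 4.1 The signal model

Let $a_1,\dots,a_\ell$ be unknown vectors in the unit ball, and set $K:=\sqrt s\operatorname{conv}\{\pm a_j\}$. This set contains every $s$-sparse combination whose coefficient vector has norm at most one. We assume no incoherence of the dictionary and no independence of the coefficients. Here the smoothing polynomial is explicit; see [10] for a related bound.

**Proposition 4.1** (Smoothing a dictionary). *In the Gaussian case, for every order $D$, some $G\succeq0$ satisfies $K\subset K(G)$ and $(\operatorname{tr}G)^2\le2sD\,\ell^{1/D}$.*

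### 4.2 The time–data tradeoff

By Propositions 2.4, 3.1, and 3.4, Algorithm 3.1 achieves risk $\mathbb E\operatorname{dist}(x^\natural,K)+\varepsilon$ with
$$m=C\varepsilon^{-2}sD\,\ell^{1/D}\ \text{ measurements and }\ \mathrm{poly}(d^D,1/\varepsilon)\ \text{ time}.$$
The choice $D\approx\log\ell$ gives the rate $s\log\ell$ familiar from a known dictionary. With more measurements, the order falls to a constant and the time becomes polynomial. Some dependence of this kind on the order is unavoidable.

**Proposition 4.2** (The order must grow). *For every $D$, there is a dictionary with $\ell\le(d+1)^{2D}$ for which the following holds with $s=1$. Every Boolean set $K(G)\supset K$ of order $D$ has $\operatorname{tr}G\ge\sqrt d$.*

This set $K$ has size $O(\ell+d)$ and width at most $\sqrt{2\log2\ell}$. So for $\theta=\sqrt d$, the order in Theorem 3.2(a) is optimal up to a constant factor.

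## 5 Example: Low-rank matrices in unknown coordinates

### 5.1 The signal model

Let $x^\natural=\mathcal L(Y)$, where $Y$ is a random $q\times q$ matrix with rank at most $r$ and Frobenius norm at most one. The map $\mathcal L$ is an unknown linear contraction into $\mathbb R^d$. This is the model of [11], without assumptions on the genericity of $\mathcal L$ or the law of $Y$.

The signals lie in $K:=\{\mathcal L(Y):\|Y\|_{S_1}\le\sqrt r\}$. This set has size $2q+2d+1$. Contractions do not increase width, so $w(K)\le2\sqrt{rq}$.

### 5.2 The time–data tradeoff

Theorem 3.2 and Propositions 2.4, 3.1, and 3.4 give the following without further calculation.

**Corollary 5.1** (Low-rank recovery without coordinates). *With probability at least $1-\varepsilon$, Algorithm 3.1 achieves risk $\varepsilon$ in each of two settings. The Gaussian case uses order $O(\log^3(q+d))$ and $C\varepsilon^{-2}rq$ measurements. For $2\le\theta\le d$, the Boolean case uses order $O(\log(q+d)/\log\theta)$ and $C\varepsilon^{-2}\theta\,rq\log^2d$ measurements.*

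The algorithm is the same in both examples. It is never told whether the signals are sparse, low-rank, or structured in some other way. We do not know whether a comparable theorem holds for exact recovery.

---

# Supplementary Material

## A Regularizers and sets

### A.1 Proof of Proposition 2.3

We begin with the strongly convex regularizer $f_\mu:=f+\frac\mu2\|\cdot\|^2$ from [1]. Let $\widehat x_\mu$ be its estimator. Whenever $\widehat x$ exists, so does $\widehat x_\mu$. Comparing objective values gives
$$\|\widehat x_\mu\|\le\|\widehat x\|\qquad\text{and}\qquad f(\widehat x_\mu)\le f(\widehat x)+\tfrac\mu2\|\widehat x\|^2 .$$
Since $f$ is closed, $\widehat x_\mu\to\widehat x$ as $\mu\downarrow0$. By Fatou's lemma for bounded losses, we can fix $\mu>0$ with $R(f_\mu,m)\le R(f,m)+\varepsilon$.

If $f$ is infinite throughout the ball of radius $2$, then $R(f,m)=1$ and $K=\{0\}$ suffices. Otherwise, let $t_0$ be the minimum of $f_\mu$ on that ball. For $t\ge t_0$, define
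$$K_t:=\{x: f_\mu(x)\le t,\ \|x\|\le2\}.$$
These sets are compact and convex, and they have size $N+2(d+1)$. The set $K_{t_0}$ is a single point. The function $t\mapsto w(K_t)$ is concave, and compactness makes it right-continuous at $t_0$. Hence it is continuous and starts from zero.

Put $W_0:=3\sqrt m+3\sqrt{2\log(1/\varepsilon)}$. We claim that some $t$ satisfies
$$w(K_t)\le W_0\qquad\text{and}\qquad\mathbb P\{\widehat x_\mu\text{ exists and }f_\mu(\widehat x_\mu)>t\}\le\varepsilon. \tag{3}$$
If $w(K_t)<W_0$ for all $t$, any large enough $t$ works. Otherwise, choose $t$ with $w(K_t)=W_0$. Condition on $x^\natural$, and apply Fact 2.1 to $K_t-x^\natural$ with $r=3$. With probability at least $1-\varepsilon$, no hyperplane strictly separates the origin from $A(K_t-x^\natural)$. On that event, $K_t$ contains a feasible point of (1), which proves (3).

Outside the exceptional event in (3), either the loss of $\widehat x_\mu$ equals $1$ or $\widehat x_\mu\in K_t$. Therefore
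$$\mathbb E\min\{1,\operatorname{dist}(x^\natural,K_t)\}\le R(f,m)+2\varepsilon .$$
Pick $v\in K_t$, and let $K$ be the Minkowski sum of $K_t$ and the segment $[-v,0]$. This set contains $K_t$ and the origin, so $\operatorname{dist}(x^\natural,K)\le\min\{1,\operatorname{dist}(x^\natural,K_t)\}$. Adding the segment raises the size by $2$ and the width by at most $1$. □

### A.2 Proof of Proposition 2.4

Fix $x^\natural$, and assume $m<d$, since otherwise recovery is exact. Let $\Pi$ be the orthogonal projector onto the row space of $A$. The distance from a point $v$ to the feasible set is $\|\Pi(v-x^\natural)\|$. Hence each minimizer has the form $\widehat x=v-\Pi(v-x^\natural)$, where $v$ minimizes this distance over $K$. In particular, $\|\widehat x-x^\natural\|\le\|v-x^\natural\|$.

Let $c_k$ be the mean norm of a standard Gaussian vector in $\mathbb R^k$. The two factors of the polar decomposition $A=(AA^T)^{1/2}O$ are independent. For fixed $u$, it follows that
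$$\mathbb E\big[\|Au\|\,\big|\,O\big]=c_d\|\Pi u\|\qquad\text{and}\qquad c_d\,\mathbb E\|\Pi u\|=c_m\|u\| .$$
Let $v_\star$ be the point of $K$ nearest to $x^\natural$. The optimality of $v$ gives
$$c_m\|v-x^\natural\|\le c_d\|\Pi(v_\star-x^\natural)\|+\sup_{u\in K-x^\natural}\big(c_m\|u\|-c_d\|\Pi u\|\big).$$
The first term has mean $c_m\operatorname{dist}(x^\natural,K)$. By Jensen's inequality given $O$, and then Fact 2.2, the second has mean at most $C(2w(K)+1)$. Divide by $c_m\ge\sqrt{m/2}$ to finish. □

## B Universality of polynomial smoothing

This appendix proves Theorem 3.2. The case $K=\{0\}$ is trivial, so we scale to make $\max_{x\in K}\|x\|=1$. Since $0\in K$, we then have $w(K)\ge1/\sqrt{2\pi}>1/3$.

For a matrix-valued function $F$ of the reference vector, write $\|F\|_{L_p}:=(\mathbb E\|F(y)\|_{\rm F}^p)^{1/p}$. A *square of order $k$* is a function $QQ^T$, where $Q$ is a possibly rectangular matrix polynomial of degree at most $k$. These functions form a closed convex cone.

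Let $T_\rho$ be the noise operator, which multiplies the degree-$j$ Fourier or Hermite component by $\rho^j$. It is an averaging operator, so it preserves semidefinite inequalities.

### B.1 Reduction to a matrix approximation problem

The first lemma combines the factorization theorem of [15] with the rescaling idea of [16].

**Lemma B.1** (Bounded factorization). *There are positive semidefinite $N\times N$ matrices $U(y)$ and $V(x)$ such that, for all $y\in\mathbb R^d$ and $x\in K$,*
$$h_K(y)-\langle x,y\rangle=\operatorname{tr}\big(U(y)V(x)\big),\qquad\operatorname{tr}U(y)\le2\|y\|,\qquad\operatorname{tr}V(x)\le N. \tag{4}$$
*The function $U$ is Borel measurable.*

*Proof.* Let $\mathcal S:=\{(x,u):L(x,u)\succeq0\}$, and let $E$ be the range of $L$ at a relative interior point of $\mathcal S$. On the affine hull of $\mathcal S$, the range of $L$ lies in $E$. Restricted to this hull and to $E$, the problem of maximizing $\langle x,y\rangle$ is strictly feasible. Strong duality supplies $U(y)\succeq0$ with $h_K(y)-\langle x,y\rangle=\operatorname{tr}(U(y)L(x,u))$ on $\mathcal S$. Choose a feasible $u$ for each $x$, and set $V(x):=L(x,u)$.

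Compress each $V(x)$ to the span of the ranges of the $U(y)$. A finite sum of the $U(y)$ is positive definite on that span, so the $V(x)$ are now uniformly bounded. Next, compress each $U(y)$ to the span of the ranges of the $V(x)$. Neither step changes the identity.

On the remaining space, let $\bar V\succ0$ maximize the determinant over the closed convex hull of the $V(x)$. Apply mutually inverse congruences to $U$ and $V$ so that $\bar V=I$. First-order optimality gives $\operatorname{tr}(V(x)-I)\le0$. Also,
$$\operatorname{tr}U(y)=\operatorname{tr}(U(y)\bar V)\le\sup_{x\in K}\big(h_K(y)-\langle x,y\rangle\big)\le2\|y\|.$$
With $V$ fixed, the admissible choices of $U(y)$ form compact convex sets with a closed graph. The choice of least Frobenius norm is therefore measurable. Finally, pad all matrices with zeros. □

The next lemma converts an average-case approximation of $U$ into an exact inclusion of sets. It works because a single error term serves every point of $K$.

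**Lemma B.2** (From approximation to inclusion). *Let $0<\rho\le1$, $\eta>0$, and $k\ge1$. Suppose that $\|T_\rho U-S\|_{L_2}\le\eta$ for a square $S$ of order $k$. For every $D\ge2k$, some $G\succeq0$ satisfies*
$$K\subset K(G)\qquad\text{and}\qquad\operatorname{tr}G\le\big(\mathbb E\,h_K(y)+N\eta\big)/\rho .$$

*Proof.* Apply $T_\rho$ to the identity in (4), and project onto the polynomials of degree at most $2k$. Let $\tilde h$ and $E$ be the projections of $T_\rho h_K$ and $T_\rho U-S$. We obtain
$$\tilde h(y)-\rho\langle x,y\rangle=\operatorname{tr}(S(y)V(x))+\operatorname{tr}(E(y)V(x)),$$
where $\mathbb E\tilde h=\mathbb E\,h_K$ and $\|E\|_{L_2}\le\eta$. Define
$$p:=\frac1\rho\Big(\tilde h+\frac N{2\eta}\|E\|_{\rm F}^2+\frac{N\eta}2\Big).$$
For $x\in K$ and $V=V(x)$, completing the square gives
$$\rho\big(p-\langle x,\cdot\rangle\big)=\operatorname{tr}(SV)+\frac N{2\eta}\Big\|E+\frac\eta NV\Big\|_{\rm F}^2+\frac\eta{2N}\big(N^2-\|V\|_{\rm F}^2\big).$$
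If $S=QQ^T$, the first term on the right is $\|V^{1/2}Q\|_{\rm F}^2$. The last term is a nonnegative constant. So $p-\langle x,\cdot\rangle$ is a sum of squares of polynomials of degree at most $2k$.

Taking $x=0$ shows that $p=p_G$ for some $G\succeq0$. Then $K\subset K(G)$, and $\operatorname{tr}G=\mathbb E\,p$ obeys the stated bound. □

### B.2 The Boolean case

We follow the pattern of the classical proof of hypercontractivity [17]: establish a two-point inequality, and then treat one coordinate at a time. The use of the second derivative of a trace power follows [18].

**Lemma B.3** (Two-point inequality for square roots). *Let $0<a<1$, $\beta\ge1$, and $0\le\rho\le\sqrt a/(4\beta)$. Suppose that $M\pm\Delta\succeq0$, and define $Q_0,Q_1$ by $Q_0\pm Q_1=(M\pm\rho\Delta)^{1/2}$. Then*
$$\operatorname{tr}(Q_0^2+\beta Q_1^2)^{1+a}\le\tfrac12\operatorname{tr}(M+\Delta)^{1+a}+\tfrac12\operatorname{tr}(M-\Delta)^{1+a}.$$

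*Proof.* By restricting to the range of $M$, we may assume $M\succ0$. Put $M_t:=M+t\Delta$ and $F(t):=\operatorname{tr}M_t^{1+a}$. Note that $(1-|t|)M\preceq M_t\preceq(1+|t|)M$.

For $|t|<1$, we have $F''(t)=(1+a)\Psi(M_t)$, where
$$\Psi(X):=\sum_{i,j}\Delta_{ij}^2\frac{\lambda_i^a-\lambda_j^a}{\lambda_i-\lambda_j}=\frac{\sin\pi a}\pi\int_0^\infty u^a\operatorname{tr}\big[\Delta(X+u)^{-1}\Delta(X+u)^{-1}\big]\,du .$$
The sum uses the eigenvalues and eigenbasis of $X$, and the quotient is a derivative when $\lambda_i=\lambda_j$. The sum shows that $\Psi$ is homogeneous of degree $a-1$. The integral shows that $\Psi$ decreases in the semidefinite order.

Let $\Psi_\star:=\max_{|t|\le1/2}\Psi(M_t)$. For $|t'|<1$ and $|t|\le1/2$, we have $M_{t'}\preceq4M_t$. Hence $\Psi(M_{t'})\ge\Psi_\star/4$, and
$$\frac{F(1)+F(-1)}2-F(0)=\frac12\int_{-1}^1(1-|t|)F''(t)\,dt\ge\frac{(1+a)\Psi_\star}8. \tag{5}$$

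We now bound the other side. Since $Q_0^2+Q_1^2=M$, the matrix $X:=Q_0^2+\beta Q_1^2$ satisfies $X=M+(\beta-1)Q_1^2\preceq\beta M$. Convexity of the trace power and operator monotonicity of $X\mapsto X^a$ give
$$\operatorname{tr}X^{1+a}-F(0)\le(1+a)(\beta-1)\operatorname{tr}(X^aQ_1^2)\le(1+a)\beta^2\|M^{a/2}Q_1\|_{\rm F}^2. \tag{6}$$

Write $Q_1=\frac12\int_{-\rho}^\rho Y_t\,dt$, where $Y_t$ is the derivative of $M_t^{1/2}$. In the eigenbasis of $M_t$, the entries of $Y_t$ are $\Delta_{ij}/(\sqrt{\lambda_i}+\sqrt{\lambda_j})$. For $|t|\le1/2$, we have $M^a\preceq2M_t^a$, and so
$$\|M^{a/2}Y_t\|_{\rm F}^2\le2\sum_{i,j}\frac{\lambda_i^a\Delta_{ij}^2}{(\sqrt{\lambda_i}+\sqrt{\lambda_j})^2}\le2\sum_{i,j}\Delta_{ij}^2\max\{\lambda_i,\lambda_j\}^{a-1}\le\frac{2\Psi_\star}a .$$
The last step is the mean value theorem. Thus $\|M^{a/2}Q_1\|_{\rm F}^2\le2\rho^2\Psi_\star/a$, and the right side of (6) is at most $(1+a)\Psi_\star/8$. Compare with (5). □

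**Lemma B.4** (A weighted Gram matrix). *Take $a,\beta,\rho$ as in Lemma B.3. For every positive semidefinite function $U$ on $\{\pm1\}^d$, there is a positive semidefinite block matrix $Z$, indexed by subsets of $\{1,\dots,d\}$, with*
$$T_\rho U(y)=\sum_{I,J}\beta^{-(|I|+|J|)/2}\,y^Iy^JZ_{IJ}\qquad\text{and}\qquad\operatorname{tr}Z^{1+a}\le\mathbb E\operatorname{tr}U(y)^{1+a}.$$
*Here $y^I:=\prod_{i\in I}y_i$.*

*Proof.* We induct on $d$. For $d=0$, take $Z=U$.

For the inductive step, apply the claim to the two restrictions $y_d=\pm1$. Write the resulting matrices as $M\pm\Delta$. With $Q_0,Q_1$ from Lemma B.3, set
$$Z:=\begin{bmatrix}Q_0\\ \sqrt\beta\,Q_1\end{bmatrix}\begin{bmatrix}Q_0\\ \sqrt\beta\,Q_1\end{bmatrix}^T,$$
where the second block row corresponds to the subsets that contain $d$.

Contracting $Z$ on both sides with $(1,\beta^{-1/2}y_d)$ gives $(Q_0+y_dQ_1)^2=M+\rho y_d\Delta$. This is the action of noise on the last coordinate, so the representation holds. The nonzero eigenvalues of $Z$ are those of $Q_0^2+\beta Q_1^2$. Lemma B.3 and the inductive hypothesis now give the trace bound. □

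*Proof of Theorem 3.2(a).* Apply Lemma B.4 to the function $U$ from (4), with
$$a:=\frac1{\log3d},\qquad\beta:=36\sqrt\theta,\qquad\rho:=\frac{\sqrt a}{4\beta}=\frac1{144\sqrt{\theta\log3d}} .$$
The Schatten $(1+a)$-norm of $Z$ is at most $\max_y\operatorname{tr}U(y)\le2\sqrt d$. Let $F_I$ be the block rows of $Z^{1/2}$. Then $T_\rho U=QQ^T$, where
$$Q:=\sum_{j\ge0}Q^{(j)}\qquad\text{and}\qquad Q^{(j)}(y):=\beta^{-j/2}\sum_{|I|=j}y^IF_I .$$

The principal submatrix of $Z$ indexed by sets of cardinality $j$ has dimension at most $Nd^j$. Hölder's inequality and the bound $d^a\le e$ give
$$\|Q^{(j)}\|_{L_2}^2=\beta^{-j}\sum_{|I|=j}\operatorname{tr}Z_{II}\le\beta^{-j}(Nd^j)^{a/(1+a)}\cdot2\sqrt d\le\kappa^2(e/\beta)^j,$$
where $\kappa^2:=2N\sqrt d$.

Bonami's inequality [17] states that $\|u\|_{L_4}\le3^{j/2}\|u\|_{L_2}$ for a scalar polynomial $u$ of degree $j$. Minkowski's inequality extends it to matrices. Since $3e/36<1/4$,
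$$\|Q^{(j)}\|_{L_4}\le\kappa\,2^{-j}\theta^{-j/4}.$$
Put $\widetilde Q:=\sum_{j\le k}Q^{(j)}$. By the Cauchy–Schwarz inequality,
$$\|T_\rho U-\widetilde Q\widetilde Q^T\|_{L_2}\le\|Q-\widetilde Q\|_{L_4}\big(\|Q\|_{L_4}+\|\widetilde Q\|_{L_4}\big)\le4\kappa^2\theta^{-k/4}.$$
This is at most $1/N$ for some $k\le C\log N/\log\theta$. Lemma B.2 then yields $\operatorname{tr}G\le(\mathbb E\,h_K(y)+1)/\rho$. Jensen's inequality gives $\mathbb E\,h_K(y)\le\sqrt{\pi/2}\,w(K)$, and $1\le3w(K)$ by our scaling. □

### B.3 The Gaussian case

To lose only a factor $1+\varepsilon$, we must use very little noise. Write $H_t:=T_{e^{-t}}$ for the Ornstein–Uhlenbeck semigroup.

We use two classical facts. Gaussian hypercontractivity [17] implies that $H_1$ is a contraction from $L_2$ to $L_4$. Stein's interpolation argument [19, Ch. III, §2] extends $H_z$ to an analytic family of contractions on $L_4$ for $|\arg z|<\pi/4$. The following consequence is a standard type of heat-smoothing estimate.

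**Lemma B.5** (Approximation in $L_4$). *Let $|u|\le1$ be a scalar function, and let $0<t\le1$. Some polynomial of degree at most $k$ lies within $e^{-kt^2/9}$ of $H_tu$ in $L_4$.*

*Proof.* By duality, it suffices to bound $\psi(t)$, where $\psi(z):=\mathbb E[v\,H_zu]$. Here $v$ has unit norm in $L_{4/3}$ and annihilates the polynomials of degree at most $k$.

We have $|\psi|\le1$ throughout the sector $|\arg z|<\pi/4$. On the part of the sector where $|z|=3$, we have $\operatorname{Re}z\ge2$. Let $u_{>k}$ be the part of $u$ above degree $k$. On this arc,
$$|\psi(z)|\le\|H_zu_{>k}\|_{L_4}\le\|H_{z-1}u_{>k}\|_{L_2}\le e^{-k}.$$
On the two boundary rays, $\operatorname{Re}z^2=0$. The maximum principle therefore gives $|\psi(z)e^{kz^2/9}|\le1$ in the sector for $|z|<3$. Set $z=t$. □

**Lemma B.6** (Repeated smoothing). *Let $U_0$ take values in the $N\times N$ matrices, with $0\preceq U_0\preceq I$. Let $0<t\le1$, and let $J$ and $k$ be positive integers. Some square $S$ of order $k$ satisfies*
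$$\|H_{Jt}U_0-S\|_{L_2}\le4^{-J}\sqrt N+4N^2e^{-kt^2/9}.$$

*Proof.* Define recursively
$$M_j:=H_tU_j\qquad\text{and}\qquad U_{j+1}:=4(M_j-M_j^2).$$
All these functions take values between $0$ and $I$. Iterating the identity $H_tU_j=M_j^2+U_{j+1}/4$ gives
$$H_{Jt}U_0=\sum_{j<J}4^{-j}H_{(J-1-j)t}(M_j^2)+4^{-J}U_J .$$

Put $\zeta:=e^{-kt^2/9}$. Apply Lemma B.5 to each entry of $U_j$. This produces matrix polynomials $Q_j$ of degree at most $k$ with $\|M_j-Q_j\|_{L_4}\le N\zeta$. Hence
$$\|M_j^2-Q_jQ_j^T\|_{L_2}\le N\zeta\,(2\sqrt N+N\zeta)\le3N^2\zeta .$$

Let $S:=\sum_{j<J}4^{-j}H_{(J-1-j)t}(Q_jQ_j^T)$. The semigroup averages over affine changes of variable, so $S$ is a square of order $k$. The semigroup also contracts $L_2$, and summing the errors gives the bound. □

*Proof of Theorem 3.2(b).* Put $\eta:=\varepsilon/(9N)$ and $r:=8d/\eta$. Define
$$U_0(y):=\frac1{2r}\,U(y)\,\mathbf 1\{\|y\|\le r\}.$$
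By (4), we have $0\preceq U_0\preceq I$ and
$$\|U-2rU_0\|_{L_2}\le\frac{2(\mathbb E\|y\|^4)^{1/2}}r\le\frac{2\sqrt3\,d}r\le\frac\eta2 .$$

Apply Lemma B.6 with $J:=\lceil C\log(N/\varepsilon)\rceil$ and $t:=\varepsilon/(3J)$. For some $k\le C\varepsilon^{-2}\log^3(N/\varepsilon)$, the error is at most $\eta/(4r)$. Thus $\|H_{\varepsilon/3}U-2rS\|_{L_2}\le\eta$. Lemma B.2 with $\rho=e^{-\varepsilon/3}$ gives
$$\operatorname{tr}G\le e^{\varepsilon/3}\big(w(K)+\varepsilon/9\big)\le e^{2\varepsilon/3}w(K)\le(1+\varepsilon)\,w(K).\qquad\square$$

## C Additional proofs

### C.1 Proof of Proposition 3.1

Any matrix $X$ in (2) has $\operatorname{tr}X=\mathbb E\langle x,y\rangle=0$. So $G-X$ is positive semidefinite with trace $\operatorname{tr}G$, and the admissible $X$ form a compact convex set. The set $K(G)$ is a linear image of it. Monotonicity in $G$ is immediate, and $X=0$ shows that $0\in K(G)$.

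Parametrizing the solutions of the linear equations in (2) leaves one matrix inequality of order $P$. The distance constraint adds a block of order $d+1$.

Finally, $h_{K(G)}\le p_G$ on the support of $y$, so $\mathbb E\,h_{K(G)}(y)\le\operatorname{tr}G$. This settles the Gaussian case. In the Boolean case, the contraction principle bounds the Gaussian width by $\mathbb E\|g\|_\infty\cdot\mathbb E\,h_{K(G)}(y)$, and $\mathbb E\|g\|_\infty\le\sqrt{2\log 2d}$. □

### C.2 Proof of Corollary 3.3

For each $\gamma\in\Gamma$, there is an orthogonal matrix $O_\gamma$ with $\phi(\gamma y)=O_\gamma\phi(y)$. It follows that $K(O_\gamma^TGO_\gamma)=\gamma^TK(G)$.

The matrices $G\succeq0$ with $T\subset K(G)$ therefore form a closed convex set that is invariant under these conjugations. Average the matrix from Theorem 3.2(b) with respect to Haar measure. The average stays in this set, has the same trace, and commutes with every $O_\gamma$. □

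### C.3 Proof of Proposition 3.4

Let $G$ be the matrix found in line 1. The rounding error has spectral norm at most $1/P$, and rounding does not raise the diagonal. Hence $\widehat G\succeq G$ and $\operatorname{tr}\widehat G\le W+1$. By monotonicity, the empirical mean distance to $K(\widehat G)$ exceeds the empirical mean distance to $K(G_\star)$ by at most $\varepsilon$.

There are at most $(2WP^2+1)^{P^2}$ possible outputs. Every distance lies in $[0,1]$, because each set contains the origin. By Hoeffding's inequality and a union bound, with probability at least $1-\varepsilon$, the empirical and true means agree to within $\varepsilon$ for all possible outputs and for $G_\star$. □

### C.4 Proofs of Theorem 3.5 and Corollary 3.6

Put $\varepsilon_0:=\varepsilon/7$. Choose $f$ of size $N$ whose risk is within $\varepsilon_0$ of the infimum. Proposition 2.3 gives a set $K$ of size $5N$ with
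$$w(K)\le C\sqrt{\bar m}\qquad\text{and}\qquad\mathbb E\operatorname{dist}(x^\natural,K)\le R(f,m)+2\varepsilon_0 .$$

Apply Theorem 3.2(a), or Theorem 3.2(b) with accuracy parameter $1$. We obtain $G_\star$ with $K\subset K(G_\star)$ and $\operatorname{tr}G_\star\le W$. By Proposition 3.4, passing to $\widehat G$ costs $3\varepsilon_0$.

By Proposition 3.1 and the choice of $m'$, the last term in Proposition 2.4 is at most $\varepsilon_0$. The total excess risk is $7\varepsilon_0=\varepsilon$. The bounds on size, examples, and time follow from $P\le(d+1)^D$.

For the first inequality of Corollary 3.6, combine Proposition 2.3 at accuracy $\varepsilon/2$ with Theorem 3.2(a) at $\theta=2$. For the second, apply Propositions 2.4 and 3.1 to a nearly optimal $G$ in the definition of $\omega_D(\alpha)$. □

### C.5 Proofs of Propositions 4.1 and 4.2

For Proposition 4.1, let $\lambda:=\sqrt{2D}\,\ell^{1/(2D)}$, and define
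$$p(y):=\sqrt s\,\Big[\lambda\Big(1-\frac1{2D}\Big)+\frac1{2D\lambda^{2D-1}}\sum_{j=1}^\ell\langle a_j,y\rangle^{2D}\Big].$$
This is a sum of squares, so $p=p_G$ for some $G\succeq0$. By the arithmetic–geometric mean inequality, the univariate polynomials
$$\lambda\Big(1-\frac1{2D}\Big)+\frac{t^{2D}}{2D\lambda^{2D-1}}\pm t$$
are nonnegative. They are therefore sums of squares. Substituting $t=\langle a_j,y\rangle$ shows that $\pm\sqrt s\,a_j\in K(G)$, and convexity gives $K\subset K(G)$. Since $\mathbb E\langle a_j,y\rangle^{2D}\le(2D)^D$, we have $\operatorname{tr}G\le\sqrt s\,\lambda$.

For Proposition 4.2, Carathéodory's theorem provides a random vector $y'$, supported on at most $(d+1)^{2D}$ points of the cube, whose moments through degree $2D$ are those of the uniform distribution. Take these points, divided by $\sqrt d$, as the dictionary. If $K\subset K(G)$, then
$$\operatorname{tr}G=\mathbb E\,p_G(y')\ge\mathbb E\,h_K(y')\ge\sqrt d .\qquad\square$$
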